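# Exact learning dynamics of deep linear networks from an integrating factor

Claude

*Autonomous unpublished manuscript*

## Abstract

What a neural network learns, and how quickly, is shaped by the weights it starts from. For balanced two-layer linear networks, Braun, Dominé, Fitzgerald and Saxe expressed this dependence in closed form. Their proof, like the later derivations known to us, passes through a matrix Riccati equation. Here we prove their theorem without that equation. A single integrating factor on the hidden layer makes the weight dynamics linear, and its Gram matrix follows by integrating two exponentials and a constant. After a normalisation, the transformed weights and this Gram matrix are the two matrices in the published solution. The argument needs no candidate formula and no derivative of a matrix inverse. It proves the theorem at full strength, including unequal input and output dimensions and surplus hidden units.

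## 1 Introduction

Networks are often trained from weights that already carry information, for example after pretraining or after learning an earlier task. Linear networks are among the few models in which the consequences can be calculated exactly. If the initial weights share their singular vectors with the task, learning reduces to independent logistic equations [2]. Building on Fukumizu [3], Braun et al. [1, Theorem 3.1] removed this requirement and gave an explicit solution in which every exponential decays. Yet the formula is long, and its proof gives little indication of why it takes this form.

Here, we derive it by a method that can be seen in one dimension. With one unit per layer, a common weight $w$ and a target $s$, gradient flow reads $\dot w=sw-w^3$. Define $h$ by $\dot h=w^2h$ and $h(0)=1$. Then

$$\frac{d}{dt}(wh)=s\,wh,\qquad \frac{d}{dt}h^2=2(wh)^2,\qquad w^2=\frac{(wh)^2}{h^2}.$$

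The first equation gives $wh$, the second gives $h^2$, and the third gives the network function. We show that these three steps work for matrices, with no requirement that the weights be square, invertible or aligned with the task.

### 1.1 Contributions

- We linearise the balanced gradient flow by a change of basis in the hidden layer, using two applications of the product rule (Section 2).
- We obtain a short, self-contained proof of Theorem 3.1 of [1]. It identifies the matrix inverted in that theorem as a Gram matrix and accounts for each of its four terms (Section 3).
- We set out which steps of the shortest earlier proof are removed and which are shared (Section 4).

The theorems of Section 3 are due to Braun et al. Our contribution is the proof.

### 1.2 Related work

The Riccati formulation of learning in linear networks is due to Fukumizu [3], and is closely related to the analysis of Oja's flow by Yan, Helmke and Moore [4]. It has been extended to unequal dimensions [1] and to layers whose imbalance is a multiple of the identity [5, 6]. The shortest treatment we know is that of Martin, Bach and Biroli [7, Proposition 1 and Appendix B.1], who write the solution with an integral, differentiate it and appeal to uniqueness (see also [8, Section 4.1]). The stacked weight equation from which we start also appears in [7].

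A second line of work solves the Riccati equation by substitution. Ye and Du [9, Appendix B] invert the unknown matrix, which in the present setting is singular. Mohammadi et al. [10] invert one block and track a Schur complement. For symmetric factorisation without surplus columns, their closed form is the analogue of the solution in [1]. Min and Vidal [11] use the classical linearisation associated with Radon [12], which writes the solution as a quotient of two blocks of a doubled linear system.

The ingredients of our argument are classical. Absorbing a nonlinear decay rate into an integrating factor is a standard device for logistic and replicator equations, and Lemma 2.1 can be viewed as a square-root form of Radon's linearisation (Section 4). It is also known that the weights equal the solution of a linear equation times an invertible matrix [4; 1, Appendix C.4]. Yoshizawa [13, Section 12.9.5] recovers the orthogonal factor of an Oja-like flow from a further linear equation, once the Riccati equation has been solved. We reverse this order by defining the invertible factor first and computing its Gram matrix directly. To our knowledge, the theorem of [1] has not been proved in this way.

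## 2 Preliminaries and setting

We use the notation of [1]. The network maps $x\in\mathbb R^{N_i}$ to $W_2W_1x\in\mathbb R^{N_o}$, where $W_1\in\mathbb R^{N_h\times N_i}$ and $W_2\in\mathbb R^{N_o\times N_h}$. It follows gradient flow with time constant $\tau>0$ on the loss $\frac12\langle\|W_2W_1x-y\|^2\rangle$, where the brackets average over the training pairs. Write $\tilde\Sigma^{yx}=\langle yx^T\rangle$ and $N_m=\min(N_i,N_o)$.

**Assumption 2.1** (Whitened inputs) *$\langle xx^T\rangle=I$.*

**Assumption 2.2** (Zero balance) *$W_1(0)W_1(0)^T=W_2(0)^TW_2(0)$.*

**Assumption 2.3** (Full rank) *Both $\tilde\Sigma^{yx}$ and $W_2(0)W_1(0)$ have rank $N_m$. In particular, $N_h\ge N_m$.*

These are Assumptions 2.2–2.4 of [1]. The rank condition is printed there for $N_i=N_o$, and we state it in the form that their theorem uses for arbitrary dimensions.

With whitened inputs, the gradient flow is

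$$\tau\dot W_1=W_2^T\big(\tilde\Sigma^{yx}-W_2W_1\big),\qquad \tau\dot W_2=\big(\tilde\Sigma^{yx}-W_2W_1\big)W_1^T. \tag{1}$$

Define

$$Q=\begin{bmatrix}W_1^T\\ W_2\end{bmatrix},\qquad F=\begin{bmatrix}0&(\tilde\Sigma^{yx})^T\\ \tilde\Sigma^{yx}&0\end{bmatrix},\qquad K=\tfrac12Q^TQ. \tag{2}$$

The quantity to be determined is $QQ^T$, whose blocks include the network function $W_2W_1$ and the weight correlations $W_1^TW_1$ and $W_2W_2^T$.

Balance is conserved during training [2, 14], so $K=W_1W_1^T=W_2^TW_2$ at all times and Equation (1) becomes

$$\tau\dot Q=FQ-QK. \tag{3}$$

The task acts on the left of $Q$, while the whole nonlinearity acts on the right. A right multiplication can therefore cancel the nonlinearity without affecting the task.

**Lemma 2.1** *Suppose that Assumptions 2.1 and 2.2 hold. Let $H(t)\in\mathbb R^{N_h\times N_h}$ solve $\tau\dot H=KH$, with $H(0)$ invertible. Then, for all $t\ge0$,*

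$$\tau\frac{d}{dt}(QH)=F\,(QH),\qquad \tau\frac{d}{dt}(H^TH)=(QH)^T(QH). \tag{4}$$

*Moreover, $H(t)$ is invertible and*

$$QQ^T=(QH)\,(H^TH)^{-1}(QH)^T. \tag{5}$$

Equation (3) and the lemma are proved in Appendix A. Although $H$ depends on the unknown trajectory, it never has to be computed. Equation (5) involves only $QH$ and $H^TH$, and Equation (4) determines both from their initial values.

## 3 Exact learning dynamics

Fix any compact singular value decompositions

$$W_2(0)W_1(0)=USV^T,\qquad \tilde\Sigma^{yx}=\tilde U\tilde S\tilde V^T, \tag{6}$$

so that $S$ and $\tilde S$ are $N_m\times N_m$ diagonal matrices with positive diagonal entries. Let the columns of $\tilde U_\perp$ and $\tilde V_\perp$ extend those of $\tilde U$ and $\tilde V$ to orthonormal bases, taking a zero matrix where no extension is needed. In all cases, $\tilde U\tilde U^T+\tilde U_\perp\tilde U_\perp^T=I$ and $\tilde V\tilde V^T+\tilde V_\perp\tilde V_\perp^T=I$. We abbreviate

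$$\begin{aligned}B&=U^T\tilde U+V^T\tilde V, & C&=U^T\tilde U-V^T\tilde V,\\ D&=V^T\tilde V_\perp\tilde V_\perp^TV+U^T\tilde U_\perp\tilde U_\perp^TU,\qquad & E&=e^{-\tilde St/\tau}.\end{aligned} \tag{7}$$

**Assumption 3.1** *The matrix $B$ is invertible.*

**Theorem 3.1** (Braun et al. [1, Theorem 3.1]) *Suppose that Assumptions 2.1–2.3 and 3.1 hold, and write $B^{-T}=(B^T)^{-1}$. For all $t\ge0$,*

$$QQ^T(t)=ZM^{-1}Z^T, \tag{8}$$

*where*

$$Z=\begin{bmatrix}\tilde V\big(I-EC^TB^{-T}E\big)+2\tilde V_\perp\tilde V_\perp^TVB^{-T}E\\[3pt] \tilde U\big(I+EC^TB^{-T}E\big)+2\tilde U_\perp\tilde U_\perp^TUB^{-T}E\end{bmatrix} \tag{9}$$

*and $M$ is the positive definite matrix*

$$\begin{aligned}M={}&4EB^{-1}S^{-1}B^{-T}E+(I-E^2)\tilde S^{-1}\\ &-EB^{-1}C(E^2-I)\tilde S^{-1}C^TB^{-T}E+4\frac t\tau EB^{-1}DB^{-T}E.\end{aligned} \tag{10}$$

The proof is in Appendix B.1.

It shows that $Z=QL$ and $M=L^TL$, where the columns of $L$ are $N_m$ independent vectors in the hidden layer, obtained as linear combinations of the columns of $H$. The first term of Equation (10) comes from the initial Gram matrix. The other three come from the growing, decaying and constant parts of $QH$. These parts are mutually orthogonal, which explains the absence of cross terms.

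Assumption 3.1 enters only in the final normalisation. Equations (14), (15) and (16) give the solution without it, and so also cover reversal learning, where $B$ is singular. When $B$ is invertible, the normalised form makes the limit of training visible.

**Theorem 3.2** (Braun et al. [1, Theorem 3.2]) *In the setting of Theorem 3.1, as $t\to\infty$,*

$$W_2W_1\to\tilde U\tilde S\tilde V^T,\qquad W_1^TW_1\to\tilde V\tilde S\tilde V^T,\qquad W_2W_2^T\to\tilde U\tilde S\tilde U^T.$$

Appendix B.2 recalls the deduction.

## 4 Comparison with the Riccati approach

The shortest earlier route to Theorem 3.1 that we know combines the verification in [7], which carries over to zero imbalance, with the reduction in [1, Appendix C.2]. Taking $\tau=1$, it first shows that $P=QQ^T$ satisfies

$$\dot P=FP+PF-P^2. \tag{11}$$

It then checks that the same equation is satisfied by

$$e^{Ft}Q(0)\Big[I+Q(0)^T\Big(\int_0^te^{2Fs}\,ds\Big)Q(0)\Big]^{-1}Q(0)^Te^{Ft}, \tag{12}$$

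and finally rearranges this expression into Equation (8). The two proofs differ as follows.

| Step | Riccati approach | Present proof |
|---|---|---|
| Set up the equation to solve | Derive the quadratic Equation (11) | Define $H$ by a linear equation |
| Find the form of the solution | Supply Expression (12) in advance | It results from the calculation |
| Differentiate | A triple product containing an inverse | The products $QH$ and $H^TH$ |
| Match the formula to the trajectory | Uniqueness for a nonlinear equation | The identity $H(H^TH)^{-1}H^T=I$ |
| Reduce the inverse from size $N_h$ to $N_m$ | Push rectangular factors through the inverse | Zero columns stay zero |

Both proofs use the conservation of balance, the structure of balanced initial weights, the eigenvectors of $F$ and the same final normalisation. We claim no novelty for these steps. The limiting argument for zero eigenvalues in [1] is also absent from our proof, but the integral form in [7] already avoids it.

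Radon's method needs no candidate solution either. It writes $P=(PY)Y^{-1}$, where $\dot Y=(P-F)Y$, and solves a linear system for the pair $(Y,PY)$. By Equation (3), $Q^TY$ satisfies the same equation as $H$, which is the sense in which Lemma 2.1 is a square-root form of that method. However, Radon's method still starts from Equation (11), and it yields an unsymmetric quotient of size $N_i+N_o$ that must then be reduced. Working in the hidden layer gives the symmetric form directly.

## 5 Discussion

The exact solution of Braun et al. is a linear flow seen in a moving basis of the hidden layer. The proof works because the matrix $K$ that carries the nonlinearity is also half the Gram matrix of the stacked weights. The first property makes the dynamics of $QH$ linear, and the second makes $H^TH$ computable.

Both properties survive when $W_2^TW_2-W_1W_1^T=\lambda I$, the setting of [5, 6, 7]. Equation (3) then holds with $F+\frac\lambda2\operatorname{diag}(-I,I)$ in place of $F$, and the proof of Lemma 2.1 is unchanged. For unwhitened inputs or a general imbalance, the nonlinear terms of the two layers need not share a right factor, and our argument does not address those cases.

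## A Appendix: The integrating factor

In both appendices we set $\tau=1$. Replacing $t$ by $t/\tau$ restores the general case. The proofs rely on no result from the references.

### A.1 Derivation of Equation (3)

Let $\Delta=\tilde\Sigma^{yx}-W_2W_1$. By Equation (1), both $W_1W_1^T$ and $W_2^TW_2$ have derivative $W_2^T\Delta W_1^T+W_1\Delta^TW_2$. They agree initially, so both equal their average $K$ at all times. Equation (1) therefore reads

$$\dot W_1^T=(\tilde\Sigma^{yx})^TW_2-W_1^TK,\qquad \dot W_2=\tilde\Sigma^{yx}W_1^T-W_2K,$$

which is Equation (3). The flow exists for all $t\ge0$, because

$$\frac{d}{dt}\operatorname{tr}(Q^TQ)=2\operatorname{tr}(Q^TFQ)-4\operatorname{tr}(K^2)\le2\|F\|_2\operatorname{tr}(Q^TQ)$$

rules out blow-up in finite time. □

### A.2 Proof of Lemma 2.1

The equation $\dot H=KH$ is linear with continuous coefficients, so $H$ exists for all $t\ge0$. Since $K=\frac12Q^TQ$ is symmetric, the product rule gives

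$$\frac{d}{dt}(QH)=(FQ-QK)H+QKH=F(QH),$$

$$\frac{d}{dt}(H^TH)=2H^TKH=(QH)^T(QH).$$

The second derivative above is positive semidefinite, so $H^TH(t)\succeq H^TH(0)\succ0$. Hence the square matrix $H$ is invertible and $H(H^TH)^{-1}H^T=I$. Multiplying by $Q$ on the left and by $Q^T$ on the right gives Equation (5). □

## B Appendix: Exact learning dynamics

### B.1 Proof of Theorem 3.1

**Step 1: Choose the initial basis.** At $t=0$, balance gives

$$(W_1^TW_1)^2=W_1^TW_2^TW_2W_1=VS^2V^T.$$

Positive semidefinite square roots are unique, so $W_1^TW_1=VSV^T$ and $W_1$ has rank $N_m$. Still at $t=0$, let the $N_h-N_m$ columns of $R$ (possibly none) be an orthonormal basis of $\ker W_1^T=\ker K=\ker W_2$. Choose $H(0)=\begin{bmatrix}W_1(0)VS^{-1}&R\end{bmatrix}$. Then

$$QH(0)=\begin{bmatrix}V&0\\ U&0\end{bmatrix},\qquad H^TH(0)=\begin{bmatrix}S^{-1}&0\\0&I\end{bmatrix}. \tag{13}$$

In particular, $H(0)$ is invertible and Lemma 2.1 applies. By Equation (4), the zero columns of $QH$ stay zero, and so only the upper left block of $H^TH$ changes. Writing $QH=\begin{bmatrix}X&0\end{bmatrix}$ and $H^TH=\operatorname{diag}(G,I)$, we obtain

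$$QQ^T=XG^{-1}X^T,\qquad \dot X=FX,\qquad G=S^{-1}+\int_0^tX^TX\,ds\succ0. \tag{14}$$

**Step 2: Solve the linear equation and integrate.** Define

$$O_\pm=\begin{bmatrix}\pm\tilde V\\ \tilde U\end{bmatrix},\qquad O_0=\begin{bmatrix}\tilde V_\perp\tilde V_\perp^TV\\ \tilde U_\perp\tilde U_\perp^TU\end{bmatrix}.$$

These three matrices have mutually orthogonal column spaces, and

$$FO_\pm=\pm O_\pm\tilde S,\qquad FO_0=0,\qquad O_\pm^TO_\pm=2I,\qquad O_0^TO_0=D.$$

Since $\frac12(B-C)^T=\tilde V^TV$ and $\frac12(B+C)^T=\tilde U^TU$, the initial value in Equation (13) splits as $X(0)=\frac12O_+B^T+\frac12O_-C^T+O_0$. With $E=e^{-\tilde St}$, the solution of $\dot X=FX$ is therefore

$$X=\tfrac12O_+E^{-1}B^T+\tfrac12O_-EC^T+O_0. \tag{15}$$

By orthogonality, $X^TX=\frac12BE^{-2}B^T+\frac12CE^2C^T+D$. Integrating gives

$$G=S^{-1}+\tfrac14B(E^{-2}-I)\tilde S^{-1}B^T-\tfrac14C(E^2-I)\tilde S^{-1}C^T+tD. \tag{16}$$

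**Step 3: Normalise.** By Assumption 3.1, $J=2B^{-T}E$ exists and is invertible. Equation (15) gives

$$XJ=O_++O_-EC^TB^{-T}E+2O_0B^{-T}E=Z.$$

Likewise, the map $G\mapsto J^TGJ=4EB^{-1}GB^{-T}E$ sends the four terms of Equation (16) to the four terms of Equation (10), in order. For the second term we use $E(E^{-2}-I)\tilde S^{-1}E=(I-E^2)\tilde S^{-1}$, which holds because all factors are diagonal. Thus $M=J^TGJ\succ0$, and

$$QQ^T=XG^{-1}X^T=(XJ)(J^TGJ)^{-1}(XJ)^T=ZM^{-1}Z^T.\qquad\square$$

### B.2 Proof of Theorem 3.2

As in [1], we take the limit in Equation (8). The diagonal entries of $\tilde S$ are positive, so $E\to0$ and $t\|E\|_2^2\to0$. Hence $Z\to O_+$ and $M\to\tilde S^{-1}$, which gives $QQ^T\to O_+\tilde SO_+^T$. The three stated limits are blocks of this matrix. □
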